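# Fair Representation and a Veto Rule: Independent Voters, Supermajorities, and Power-Law Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A veto for the largest member of a union is usually seen as a breach of 'one person, one vote'. It can also be a consequence of that principle. We study weighted voting in the two-tier median voter model with i.i.d. voters. Constituency sizes fall at least like a power of their rank, and the largest population share $p$ tends to zero. If the ratios between citizens' influences stay bounded at quota $q\ge 1/2$, the largest constituency holds a share $2q-1+o(1)$ of all voting weight. For fixed $q>2/3$ it therefore eventually has a veto. For Zipf–Pareto populations with exponent $\rho\in(0,1]$ and fixed $q\in(1/2,1)$, we construct asymptotically fair weights. For these populations we also find the cost of banning vetoes: if $k/(k+1)<q<(k+1)/(k+2)$, the least attainable ratio of greatest to smallest individual influence is $p^{-(1-k^{-\rho})+o(1)}$.

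**Keywords:** two-tier voting; equal representation; supermajority; veto; random order values

**JEL codes:** D02; D63; D71; H77

## 1 Introduction

Penrose (1946) proposed his square root rule just after the United Nations had granted vetoes to five great powers. The two institutions seem to express opposite ideas. One aims to give every citizen the same influence, while the other lets a single country overrule the rest. Can equal influence ever *require* a veto?

The question is prompted by Kurz, Maaser and Napel (2018). In their model, every constituency is represented by its median voter, and the delegates choose a policy from an interval by weighted voting. If preferences are correlated strongly enough within constituencies, fairness calls for a Shapley value proportional to population, whatever the quota. For independent voters the same authors obtain a square root rule, but only under simple majority. We consider independent voters under a supermajority rule, in large assemblies whose constituency sizes follow a power law.

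The following intuition guides the analysis. The delegate of the largest constituency is the median of a huge sample, and so is almost always near the centre. She can be pivotal at the due frequency only if the decision is near the centre too. There, the bulk of the other delegates split evenly. A quota $q>1/2$ can then be met only if a bloc with weight share about $2q-1$ nearly always consents. Only the largest constituency can hold this bloc without being pivotal too often.

We prove three asymptotic results.

1. Let sizes fall at least like a power of rank, and let all population shares vanish. Then *every* weighting that keeps citizens' influences within a bounded factor gives the largest constituency the share $2q-1+o(1)$. This is a veto above the two-thirds quota (Proposition 1 and Corollary 1).
2. For Zipf–Pareto populations, asymptotically fair weights exist at every fixed quota in $(1/2,1)$ (Proposition 2).
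3. For the same populations, a ban on vetoes forces an inequality of influence whose exponent is a step function of the quota. It is zero below $2/3$ and jumps at $2/3,3/4,4/5,\dots$ We determine it between the jumps (Corollary 2).

Section 2 reviews earlier work. Sections 3 and 4 describe the model and the design problem. The results are proved in Section 5 and discussed in Section 6. Section 7 notes their limits.

## 2 Related Literature

The closest analytical result is due to Kurz, Maaser and Napel (2017). For simple majority, and under regularity conditions that make each relative weight negligible, they show that a delegate's pivot probability is asymptotically proportional to her weight times the density of her ideal point at the common median. Our construction borrows their idea of dividing population by density. We evaluate the density in the tail of the largest constituency's distribution, and some relative weights do not vanish. Proposition 1 goes in the converse direction and assumes no regularity of the weights.

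Maaser and Napel (2009) report that square root rules, including versions based on power indices, fail in this model for quotas above 50%. We know of no published result that identifies what fairness then requires.

In the binary model, Leech and Machover (2003) compute equitable EU weights across a range of quotas. Leech (2002) finds numerically that, at the IMF's 85% quota, the United States needs a weight far above its intended share of Banzhaf power. This is a precursor of the concentration of weight proved here. Lindner and Owen (2007) show that Banzhaf power need not become proportional to weight under supermajorities, in contrast to the Shapley value (Neyman 1982).

The absorption of an excess by one component of a heavy-tailed system is known as condensation in the theory of random allocations (see Janson 2012), although we use no result from that theory. Lemma 1 adapts the covariance argument for threshold functions that goes back to Gotsman and Linial (1994). Rose (2006) gives evidence that country populations resemble Zipf's law.

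## 3 Two-Tier Median Voter Model

We use the model of Kurz, Maaser and Napel (2018) without constituency shocks, which is their case $t=0$. There are $n$ voters in $m$ constituencies of odd sizes $n_1\ge\dots\ge n_m$. The voters' ideal points are i.i.d. with a continuous distribution function $G$. Delegate $i$'s ideal point $\lambda_i$ is the median of those in constituency $i$.

Delegates have weights $w_i\ge0$ with sum $W>0$. A coalition wins if its weight exceeds $qW$, where $q\in[1/2,1)$. Thus $b=(1-q)W$ is the weight needed to block, and $i$ has a *veto* if $w_i\ge b$. Coalitions form from left to right, and the decision is the ideal point of the delegate $P$ who completes a winning one:
$$x^*=\lambda_P=\min\{y:R(y)<b\},\qquad R(y)=\sum_jw_j\mathbf 1\{\lambda_j>y\}.$$
Let $\pi_i=\Pr(P=i)$. A voter in constituency $i$ determines $x^*$ with probability $\pi_i/n_i$. This is her *influence*.

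Write $R_i$ for $R$ without its $i$-th term, and put
$$A_i=\inf\{y:R_i(y)<b\},\qquad B_i=\inf\{y:R_i(y)<b-w_i\},$$
allowing infinite values. Neither depends on $\lambda_i$. Apart from null events, $x^*=A_i$ if $\lambda_i<x^*$, and $x^*=B_i$ if $\lambda_i>x^*$. Moreover, $P=i$ exactly if $A_i<\lambda_i<B_i$. If $\lambda_i$ has density $f_i$, then
$$\pi_i=\mathbf E\int_{A_i}^{B_i}f_i(y)\,dy=\int f_i(y)I_i(y)\,dy,\qquad I_i(y)=\Pr\big(b-w_i\le R_i(y)<b\big).\tag{1}$$

Only the order of the ideal points matters for $\pi_i$, so $G$ may be chosen freely. Take the symmetric distribution with $4G(y)(1-G(y))=e^{-y^2}$. Then
$$f_i(y)=\gamma(n_i)\Big(\frac{y^2}{1-e^{-y^2}}\Big)^{1/2}e^{-(n_i+1)y^2/2},\qquad \gamma(2h+1)=\frac{2h+1}{2}\binom{2h}{h}4^{-h}.$$
Here $f_i$ is even, $f_i(0)=\gamma(n_i)\asymp\sqrt{n_i}$, and $\gamma(n_i)\le n_i/2$. For $y\ge0$, the logarithmic derivative of the middle factor lies in $[0,y/2]$. Hence
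$$e^{-(n_i+1)(y^2-x^2)/2}\le \frac{f_i(y)}{f_i(x)}\le e^{-n_i(y^2-x^2)/2}\qquad(0\le x\le y).\tag{2}$$
Let $T_i(y)=\Pr(\lambda_i>y)$. Integrating (2) gives
$$T_i(y)\le T_i(x)e^{-n_i(y^2-x^2)/2},\qquad \frac{f_i(x)}{T_i(x)}\asymp\sqrt{n_i}+n_ix\qquad(0\le x\le y).\tag{3}$$

## 4 The Problem of Fair Representation under a Supermajority Rule

Put $p_i=n_i/n$, $p=p_1$ and $r_i=n_i/n_1$. We measure unfairness by the *disparity*
$$\Gamma=\frac{\max_i\pi_i/n_i}{\min_i\pi_i/n_i}\in[1,\infty].$$
Kurz, Maaser and Napel's criterion of fair representation is $\Gamma\approx1$. Since both the $\pi_j$ and the $p_j$ sum to one,
$$p_j/\Gamma\le\pi_j\le\Gamma r_j\min\{p,\pi_1\}\tag{4}$$
whenever $\Gamma$ is finite.

We consider sequences of assemblies with $m\to\infty$. Asymptotic estimates are uniform over the delegates concerned. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $m$.

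The populations satisfy the *rank-size condition* if, for some fixed $\kappa>0$,
$$p\to0\qquad\text{and}\qquad n_j\le n_1j^{-\kappa}\ \text{ for all }j.\tag{R}$$
In a *Zipf–Pareto population*, $n_j$ is the least odd integer not below $c_0(m/j)^\rho$, for fixed $c_0>0$ and $\rho\in(0,1]$. Then $p\asymp m^{\rho-1}$ if $\rho<1$, and $p\asymp1/\ln m$ in Zipf's case $\rho=1$. Condition (R) holds for large $m$ with $\kappa=\rho/2$.

Under (R), set
$$L=\ln(1/p),\qquad H=\sqrt{n_1L},\qquad J=\lceil L^{2/\kappa}\rceil .$$
Then $n_j\le n_1/L^2$ for $j>J$, and $Jp^a\to0$ for every fixed $a>0$. Also $L/n_1\to0$, because $L\le\ln m$ and $n_1\ge m^\kappa$.

Suppose $0\le x\le4\sqrt{L/n_1}$. By (2) and (3), $\ln f_i$ and $\ln T_i$ decrease at rate at most $CH$ on $(-\infty,x+1/H]$, and their slopes are $O(H)$ within distance $1/H$ of $x$. So for $\varphi=f_i$ and for $\varphi=T_i$,
$$\varphi(y)\le\varphi(x)e^{CH(x-y)^+}\ \text{ for all }y,\qquad \varphi(y)\sim\varphi(x)\ \text{ if }y-x=o(1/H).\tag{5}$$
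For such $x$, (2) also yields
$$f_j(x)\sim\gamma(n_j)\quad\text{and}\quad T_j(x)\to1/2\qquad(j>J).\tag{6}$$

## 5 Fair Representation with Independent Voters

### 5.1 What fairness requires

The first result needs much less than $\Gamma\to1$. The quota may vary with $m$ and may approach one.

**Proposition 1.** *Assume (R). Fix an integer $k\ge1$ and a number $\theta$ with $0\le\theta<1-\limsup r_{k+1}$. For any sequence of weights and quotas $q\in[1/2,1)$ with $\Gamma=O(p^{-\theta})$,*
$$\frac{\sum_{j>k}w_j}{(1-q)W}\to2\qquad\text{and}\qquad\frac{\max_{j>k}w_j}{(1-q)W}\to0.$$

*Proof.* All $\pi_j$, and hence all weights, are positive.

*Step 1: a reference point.* We can scale the weights and choose $x\ge0$ so that $v_j=\min\{w_j,1\}$ satisfies
$$\sum_jT_j(x)v_j^2=\frac1{100},\qquad\sum_jT_j(x)v_j=b.\tag{7}$$
To see this, start with $x=0$ and the scale at which $\sum w_j^2=1/50$. The first equation holds, and the second sum is $W/2\ge b$. Now increase the scale and let $x$ follow continuously, so that the first equation stays true. The second sum is at most $m$, whereas $b\to\infty$. At some scale the two are equal.

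Define
$$Z(y)=\sum_jv_j\mathbf 1\{\lambda_j>y\},\quad \mu(y)=\mathbf EZ(y),\quad d=\sum_jv_jf_j(x),\quad a_j=\frac{\pi_j}{f_j(x)}.$$
Then $\mu(x)=b$. The function $\mu$ decreases at rate at least $d$ on $[0,x]$, and at rate at most $d$ beyond $x$.

For $y\le x$ we have $\sum T_j(y)v_j^2\le0.01+\mu(y)-b$. Using $e^{-v}\le1-v+v^2/2$ and $Z\le R_1+1$, we obtain
$$\Pr(A_1\le y)\le\Pr(Z(y)<b+1)\le e^{b+1}\mathbf Ee^{-Z(y)}\le3e^{-(\mu(y)-b)/2}.\tag{8}$$

*Step 2: a lower bound on pivotality.* We use the following inequality.

**Lemma 1.** *Let $\xi_j$ be independent Bernoulli variables with means $\tau_j\le1/2$. Let $w_j\ge0$, $v_j=\min\{w_j,1\}$, $\mu=\sum\tau_jv_j$ and $V=\sum\tau_jv_j^2\le1/100$. Put $I_j=\Pr(b-w_j\le\sum_{l\ne j}w_l\xi_l<b)$. Then*
$$\sum_j\tau_jv_jI_j\ge V/5-|\mu-b|.$$

To prove the lemma, let $Z=\sum v_j\xi_j$ and $\chi=\mathbf 1\{\sum w_j\xi_j\ge b\}$. The left side is at least $\sum\tau_j(1-\tau_j)v_jI_j=\mathbf E[(Z-\mu)\chi]$. We have $\chi\ge\mathbf 1\{Z\ge b\}$, with equality unless $\xi_j=1$ for some $j$ with $w_j>1$. Therefore
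$$(Z-\mu)\chi\ \ge\ (Z-\mu)^+-|\mu-b|-\sum_{j:\,w_j>1}\xi_j(Z-\mu)^-.$$
Conditioning on $\xi_j=1$ cannot raise the mean of $(Z-\mu)^-$, and $\sum_{w_j>1}\tau_j\le V$. So the right side has expectation at least $\frac12(1-V)\mathbf E|Z-\mu|-|\mu-b|$.

The variance $\sigma^2$ of $Z$ lies in $[V/2,V]$, and $\mathbf E(Z-\mu)^4\le3\sigma^4+\sigma^2$. Hölder's inequality gives $\mathbf E|Z-\mu|\ge\sigma^2/\sqrt{1+3\sigma^2}\ge0.49V$. This proves the lemma.

Apply it with $\xi_j=\mathbf 1\{\lambda_j>y\}$ for $x\le y\le x+0.001/d$. There $|\mu(y)-b|\le0.001$ and $0.009\le V\le0.01$, so $\sum v_jT_j(y)I_j(y)\ge0.0008$. Now integrate over $y$. We have $T_j(y)\le T_j(x)$ and, by (3), $T_j(y)\lesssim f_j(y)T_j(x)/f_j(x)$. With (1), this yields
$$1/d\lesssim\sum_jv_jT_j(x)\min\{a_j,1/d\}.$$

Let $\varepsilon=(1-\theta)/4$ and $S=\{j:n_jx^2>\varepsilon L\}$. For $j\notin S$, (2) gives $f_j(x)\gtrsim\sqrt{n_j}\,p^\varepsilon$. By (4), such $j$ satisfy
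$$a_j^2\lesssim\pi_j\Gamma p^{1-2\varepsilon}/n_1\lesssim\pi_jp^{2\varepsilon}/n_1.$$
The Cauchy–Schwarz inequality, (7) and $\sum\pi_j=1$ now give
$$\frac1d\lesssim\frac{p^\varepsilon}{\sqrt{n_1}}+\sum_{j\in S}v_jT_j(x)\min\{a_j,1/d\}.\tag{9}$$

*Step 3: the reference point is near the centre.* Suppose $n_1x^2>16L$ along a subsequence. By (9), one of two cases occurs.

- If $d\gtrsim\sqrt{n_1}\,p^{-\varepsilon}$, then $\mu(x/2)-b\ge dx/2\gtrsim p^{-\varepsilon}$.
- If $\sum_{j\in S}v_jT_j(x)\gtrsim1$, then $\mu(x/2)-b\gtrsim p^{-3\varepsilon/8}$, since (3) gives $T_j(x/2)\ge p^{-3\varepsilon/8}T_j(x)$ for $j\in S$.

In both cases, (8) and (3) imply $\pi_1\le\Pr(A_1\le x/2)+T_1(x/2)=O(p^2)$. This contradicts $\pi_1\gtrsim p^{1+\theta}$. So $n_1x^2\le16L$ eventually, and (5) and (6) apply.

Members of $S$ now have $n_j>\varepsilon n_1/16$, so by (R) their number is bounded. By (3) and (4), each has $T_j(x)a_j\lesssim\Gamma p/\sqrt{n_1}\lesssim p^{4\varepsilon}/\sqrt{n_1}$. Hence (9) gives
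$$d\gtrsim\sqrt{n_1}\,p^{-\varepsilon},\qquad\text{and in particular }H=o(d).\tag{10}$$

Let $U=(x-\max\{A_1,0\})^+$. By (8), $\Pr(U\ge z)\le3e^{-dz/2}$ for $z>0$. Thus (5) and (10) imply
$$\pi_1\le\mathbf ET_1(A_1)\le2\,\mathbf ET_1(x-U)\le2T_1(x)\,\mathbf Ee^{CHU}\lesssim e^{-n_1x^2/2}.$$
From (4) we get $\pi_j\le\Gamma r_jp^{1-r_j}\pi_1^{r_j}\lesssim\Gamma r_jp^{1-r_j}e^{-n_jx^2/2}$. Since $x\to0$, (2) gives $f_j(x)\gtrsim\sqrt{n_j}\,e^{-n_jx^2/2}$. So $a_j\lesssim\Gamma p^{1-r_j}/\sqrt{n_1}$. By the assumption on $\theta$, there is a fixed $\eta>0$ with
$$\alpha:=\max_{j>k}a_j\lesssim p^\eta/\sqrt{n_1}=o(1/H).\tag{11}$$

*Step 4: $w_j\le140\,d\alpha$ for all $j>k$.* Let $y_\pm=x\pm1/d$. By (5), $\mu(y_\pm)=b\mp1+o(1)$ and $\sum T_l(y_\pm)v_l^2=0.01+o(1)$. Each of the following four statements fails with probability at most $0.01+o(1)$:

- $Z(y_-)\ge b$;
- $Z(y_+)<b$;
- no delegate with $w_l>1$ has $\lambda_l>y_-$;
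- $P>k$ and $v_P\le100\,da_P$.

The first two follow from Chebyshev's inequality, and the third from a union bound. The fourth follows from $\Pr(P\le k)\le k\Gamma p\to0$ and $\mathbf E[v_P/a_P]=d$. When all four hold, $R=Z$ on $[y_-,\infty)$, $y_-<x^*\le y_+$, and $R(x^*)\ge b-100\,d\alpha$.

If $\lambda_l>x^*$, then $x^*=B_l$, and $B_l$ is independent of $\lambda_l$. So (5) gives
$$\Pr\big(|x^*-x|\le1/d,\ x^*<\lambda_l\le x^*+4\alpha\big)\le(4+o(1))\,\alpha f_l(x).$$
Multiply by $v_l$, sum over $l$, and apply Markov's inequality. The probability that $|x^*-x|\le1/d$ and $Z(x^*)-Z(x^*+4\alpha)>40\,d\alpha$ is at most $0.1+o(1)$.

Now fix $j>k$. The event $\lambda_j\le y_-$ has probability at least $1/2-o(1)$, and together with $x^*>y_-$ it implies $A_j=x^*$. For large $m$, therefore, with probability above $1/3$,
$$|A_j-x|\le1/d\qquad\text{and}\qquad R_j(A_j+4\alpha)\ge b-140\,d\alpha.$$
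If $w_j>140\,d\alpha$, this entails $B_j\ge A_j+4\alpha$. Then (1) and (5) give $\pi_j\ge(4/3-o(1))\,\alpha f_j(x)$, which contradicts $a_j\le\alpha$.

*Step 5: adding up.* Let $W'=\sum_{j>k}w_j$. The definition of $d$ gives $d\lesssim\sqrt{n_1}\,(k+W')$. By (10), $W'\to\infty$, so $d\lesssim\sqrt{n_1}\,W'$. Step 4 and (11) now show that $w_j\lesssim p^\eta W'$ for all $j>k$.

In particular, the delegates with $k<j\le J$ have total weight $o(W')$. For $j>J$ we have $T_j(x)\to1/2$, so the first equation in (7) forces $v_j=w_j$. The first $k$ delegates contribute at most $k$ to the second equation. That equation thus reads $b=(1/2+o(1))W'$, and both claims follow. ∎

**Corollary 1 (Veto rule).** *Assume (R), and let $\Gamma$ be bounded, or merely $O(p^{-\theta})$ with $0\le\theta<1-2^{-\kappa}$. Then:*

*(a) $w_1/W=2q-1+o(1)$.*

*(b) For large $m$, the largest constituency has a veto if $\liminf q>2/3$, and no constituency has one if $\limsup q<2/3$.*

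*(c) For large $m$ and any quotas in $[1/2,1)$, either the largest constituency has a veto, or the rule produces a voting cycle over four alternatives at some profile of unrestricted preferences.*

*Proof.* Parts (a) and (b) follow from Proposition 1 with $k=1$. For (c), suppose $w_1<b$. The other delegates have total weight $(2+o(1))b$ and individual weights $o(b)$. They can be split into three groups, each of weight below $b$. With $\{1\}$ this makes four groups, any three of which win. Assign them the four cyclic shifts of one ranking of four alternatives. Each alternative then defeats its cyclic successor. ∎

Part (c) uses the cycle construction of Nakamura (1979). It shows that the conclusion does not depend on how a rule is represented by a quota and weights. With constituencies of equal size, by contrast, equal weights and $q=4/5$ are perfectly fair, exclude such cycles, and give nobody a veto when $m>5$.

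### 5.2 How fairness is attained

We now construct weights that place the excess $2q-1$ on the $k$ largest constituencies. Define $x>0$ by $T_1(x)=p$. Set
$$w_j=\frac{p_j}{f_j(x)}\quad(j>k),\qquad w_1=\dots=w_k\ \text{ such that }\ (1-q)W=\sum_{j>k}w_jT_j(x).\tag{12}$$

**Proposition 2.** *Consider a Zipf–Pareto population with exponent $\rho\in(0,1]$. Fix $q\in(1/2,1)$ and $k\ge1$. The weights (12) are positive for large $m$, and:*

*(a) $w_i/W\to(2q-1)/k$ for $i\le k$, while $\max_{i>k}w_i/W\to0$;*

*(b) $\pi_i\sim T_i(x)=p^{\,i^{-\rho}+o(1)}$ for $i\le k$;*

*(c) $\pi_i\sim p_i$ uniformly in $i>k$.*

*In particular, the choice $k=1$ gives $\Gamma\to1$.*

*Proof.* By (3), $n_1x^2\le2L$, so (5) and (6) apply. By (2) and (3), $T_i(x)\asymp e^{-n_ix^2/2}/(1+\sqrt{n_i}\,x)$. Hence $n_1x^2\sim2L$, and $T_i(x)=p^{\,i^{-\rho}+o(1)}$ for $i\le k$.

Put $\eta=1-2^{-\kappa}$. For $j>k$, (2) gives $w_j\lesssim p^{1-r_j}/\sqrt{n_1}\le p^\eta/\sqrt{n_1}$. For $j>J$, (6) gives $w_j\asymp p_j/\sqrt{n_j}$. It follows that
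$$\sum_{j>k}w_j^2\lesssim\frac{Jp^{2\eta}+p}{n_1}\lesssim\frac{p^\eta}{n_1},\qquad W':=\sum_{j>k}w_j\gtrsim\frac{L}{\sqrt{n_1}}.\tag{13}$$
The delegates with $k<j\le J$ contribute $o(W')$ to the second sum. So $b\sim W'/2$ by (6) and (12). This proves (a).

Define
$$\Lambda=\ln m,\qquad\delta=\frac{\Lambda}{\sqrt{n_1}},\qquad\Delta=\frac{\sqrt{n_1}}{n\Lambda^2}.$$
Then $x=o(\delta)$ and $\Delta=o(1/H)$. Call a quantity *negligible* if it is $O(m^{-a})$ for every fixed $a$.

Call constituency $j$ *small* if $n_j\le n_1/\Lambda^{10}$. Only the $O(\Lambda^{10/\rho})$ largest constituencies are not small. Their population share tends to zero; for $\rho=1$ it is $O(\ln\Lambda/\Lambda)$. By (2), small constituencies satisfy
$$w_j\lesssim\Delta/\Lambda^3,\qquad w_jf_j(y)\sim p_j\ \text{ uniformly for }|y|\le2\delta.\tag{14}$$
For $i>k$, put $\ell_i=\max\{w_i,\Delta\}=o(1/H)$ and $B_i'=\inf\{y:R_i(y)<b-\ell_i\}$.

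*Step 1: locating the decision.* Let $Q(y)=\sum_{j>k}w_j\mathbf 1\{\lambda_j>y\}$. Its mean equals $b$ at $x$. By (14), the mean decreases at rate at least $1-o(1)$ on $[-2\delta,2\delta]$. For $0<z\le\delta$, Hoeffding's inequality and (13) give
$$\Pr\big(Q(x-z)<b+z/2\big)+\Pr\big(Q(x+z)\ge b-z/2\big)\le2\exp(-cz^2n_1p^{-\eta}).$$

We always have $R_i\ge Q-o(1/H)$. We also have $R_i(y)\le Q(y)$ when $\lambda_1,\dots,\lambda_k\le y$. This event has probability $1-o(1)$ at $y=x$, and by (3) it fails with negligible probability at $y=x+\delta$.

Taking $z=\delta$, we find that outside an event of negligible probability, $A_i>x-\delta$ for all $i$ and $B_i'\le x+\delta$ for all $i>k$. Next take $\varepsilon/H\le z\le\delta$, for any fixed $\varepsilon>0$. Since $n_1p^{-\eta}/H^2\to\infty$, we get
$$H(A_i-x)\to0\text{ in probability},\qquad\mathbf E\big[e^{CH(x-A_i)^+}\mathbf 1\{A_i>x-\delta\}\big]\le1+o(1).\tag{15}$$

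*Step 2: the first $k$ delegates.* For $i\le k$, (5) and (15) give $\pi_i\le\mathbf ET_i(A_i)\le(1+o(1))T_i(x)$.

For the lower bound, let $y=x+1/\sqrt{n_1}$. Then $\mathbf EQ(y)\ge b-1/\sqrt{n_1}$ and $\operatorname{Var}Q(y)=o(1/n_1)$, whereas $w_i\gtrsim L/\sqrt{n_1}$. So $B_i\ge y$ with probability $1-o(1)$. By (3), $T_i(y)=o(T_i(x))$. Now (1), (5) and (15) give $\pi_i\ge(1-o(1))T_i(x)$. This proves (b).

*Step 3: excluding lattice effects.* We claim that, for $i>k$ and up to a negligible additive error,
$$\pi_i=(1+o(1))\,\frac{w_i}{\ell_i}\;\mathbf E\int_{A_i}^{B_i'}f_i(y)\,dy.\tag{16}$$
If $w_i\ge\Delta$, this is (1). Suppose $w_i<\Delta$.

Every sufficiently large fixed odd number $s=2h+1$ is the size of $\asymp m$ constituencies. Their common weight $w(s)$ satisfies $nw(s)\to2\cdot4^h/\binom{2h}{h}$. For $h\ge2$, Bertrand's postulate provides an odd prime above $h$ that divides $\binom{2h}{h}$. These rational limits therefore have unbounded denominators, and so they generate a dense additive subgroup of $\mathbb R$.

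Given $\varepsilon>0$, we can thus fix finitely many such sizes $s$ and integers $z_s$ for which $u=\sum_sz_sw(s)$ has $\lim nu\in(0,\varepsilon)$. Since $w_i\ge p_i/\gamma(n_i)\ge2/n$, eventually $0<u\le\varepsilon w_i$.

For $|y-x|\le\delta$, let $N_s$ count the delegates other than $i$ who have size $s$ and lie to the right of $y$. These are independent binomial variables with $\asymp m$ trials and success probabilities $1/2+o(1)$. They lie within $\Lambda\sqrt m$ of their means, except with negligible probability. Within twice that distance, consecutive point probabilities have ratio $1+O(\Lambda/\sqrt m)$.

Let $g$ be an integer with $|g|\le\Delta/u=O(\sqrt m/\Lambda^2)$. Replacing each $N_s$ by $N_s+gz_s$ shifts $R_i(y)$ by $gu$. On the typical range of the $N_s$, it changes their joint point probabilities by a factor $1+O(1/\Lambda)$. Hence $R_i(y)$ is equally likely to lie in each of the intervals
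$$[\,b-(g+1)u,\ b-gu\,),\qquad0\le g\le\Delta/u,$$
up to a factor $1+o(1)$ and a negligible error.

Count the intervals that are contained in, or meet, $[b-w_i,b)$ and $[b-\Delta,b)$. Up to a negligible error, this gives
$$I_i(y)=(1+O(\varepsilon))\,\frac{w_i}{\Delta}\,\Pr(A_i\le y<B_i').$$
Integrate against $f_i$. By Step 1, the range $|y-x|>\delta$ contributes negligibly to both sides. As $\varepsilon$ was arbitrary, (16) follows.

*Step 4: the upper bound in (c).* Divide $[-2\delta,2\delta]$ into polynomially many cells of length $\asymp\Delta/\sqrt\Lambda$. By (14), the expected weight of the small delegates in a cell is asymptotic to its length. Each of them weighs $O(\Lambda^{-5/2})$ times that length. By Chernoff's bound, a relative deviation of $\Lambda^{-1/2}$ has probability at most $2e^{-c\Lambda^{3/2}}$. So, except with negligible probability:

(∗) In every subinterval of $[-2\delta,2\delta]$ of length at least $\Delta/2$, the total weight of the small delegates is $1+o(1)$ times the length.

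The delegates other than $i$ who lie strictly between $A_i$ and $B_i'$ weigh at most $\ell_i$ in total. If $i$ is small, her own weight is $o(\Delta)$. By (∗) and Step 1, $B_i'-A_i\le(1+o(1))\ell_i$ except with negligible probability. Then (16), (5) and (15) give
$$\pi_i\le(1+o(1))\,w_if_i(x)=(1+o(1))\,p_i.$$
Together with (b), this also shows that the pivotal delegate is small with probability $1-o(1)$.

*Step 5: the lower bound in (c).* We work on the event $|A_i-x|\le1/H$, which has probability $1-o(1)$.

The event $\lambda_i<0$ has probability $1/2$ and is independent of the other delegates. Since $x>1/H$, it makes the delegate located at $A_i$ pivotal. By Step 4, that delegate is therefore small with probability $1-o(1)$. In that case $R_i(A_i)\ge b-o(\Delta)$.

Next consider the delegates other than $i$ who lie in $(A_i,A_i+\ell_i]$ and are not small. With probability $1-o(1)$, none of them is among the first $k$, because $T_l(x-1/H)\to0$ for $l\le k$. For $l>k$, on the event $\lambda_l>A_i$, the point $A_i$ equals a function of the ideal points other than $\lambda_l$. By (5), $l$ thus lies in the interval with probability $O(\ell_if_l(x))$. The expected total weight of these delegates is
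$$O\Big(\ell_i\sum_{l\text{ not small}}p_l\Big)=o(\ell_i).$$

Fix $\varepsilon\in(0,1/2)$. These two observations and (∗) show that $R_i(A_i+(1-\varepsilon)\ell_i)\ge b-\ell_i$ with probability $1-o(1)$. In that case $B_i'-A_i\ge(1-\varepsilon)\ell_i$. By (16), (5) and (15), $\pi_i\ge(1-\varepsilon-o(1))\,p_i$. This proves (c). ∎

The two propositions give matching bounds on the cost of refusing a veto.

**Corollary 2 (Price of a ban on vetoes).** *Consider a Zipf–Pareto population with exponent $\rho\in(0,1]$. Fix an integer $k\ge1$ and a quota with $\frac{k}{k+1}<q<\frac{k+1}{k+2}$. The least disparity among weightings that give nobody a veto is*
$$p^{-(1-k^{-\rho})+o(1)}.$$

*Proof.* The upper bound on $q$ says that $(2q-1)/k<1-q$. By Proposition 2, the weights (12) eventually give nobody a veto, and they have the stated disparity. Since $\Gamma\ge1$, this settles $k=1$.

Let $k\ge2$, and suppose that some subsequence of weightings has $\Gamma\le p^{-\theta}$ with $\theta<1-k^{-\rho}$. Apply Proposition 1 with $k-1$ in place of $k$. The $k-1$ largest constituencies then hold the weight share $2q-1+o(1)$. The lower bound on $q$ says that $(2q-1)/(k-1)>1-q$, so eventually one of them has a veto. ∎

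## 6 Discussion

The fair weights (12) with $k=1$ have a simple form. For $j\ge2$ they are proportional to
$$\frac{n_j}{\gamma(n_j)}\,e^{n_jx^2/2}.$$
The first factor is close to $\sqrt{2\pi n_j}$ for sizeable constituencies, and the second tends to one for $j>J$. For $q>2/3$, a proposal thus needs the consent of the largest constituency and a little over half of the remaining weight, which is allocated almost by the square root rule. The veto holder determines the outcome with probability asymptotic to her population share.

Fairness also removes the usual effect of a supermajority on the outcome. Under the assumptions of Corollary 1, fix $y>0$. All $T_j(y)$ are at most $e^{-y^2/2}/2$, and $\lambda_1\to0$ in probability. Proposition 1 and Chebyshev's inequality give $R(y)<b\le R(-y)$ with probability tending to one. So the decision converges to the population median, whatever the nominal quota.

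Corollary 2 can be illustrated with $q=0.74$, the quota of the Treaty of Nice. Here $k=2$. For $\rho=1/2$, the best weighting without a veto leaves some citizens with $m^{0.146\ldots+o(1)}$ times the influence of others. A veto for the largest constituency brings this ratio down to $1+o(1)$.

The linear Shapley rule gives the opposite advice. The Shapley value is the pivot probability for i.i.d. uniform positions on $[0,1]$. By Markov's inequality, a veto player's value is
$$\int_0^1\Pr(R_i(y)<b)\,dy\ \ge\ \int_q^1\Big(1-\frac{1-y}{1-q}\Big)dy=\frac{1-q}{2}.$$
At a fixed quota, this cannot match a vanishing population share. So under (R) and for fixed $q>2/3$, fairness in large assemblies requires a veto if voters are independent, while the linear Shapley rule forbids one.

## 7 Concluding Remarks

The choice between independent and affiliated voters is usually presented as a choice between square root and linear weights. For power-law populations and quotas above two thirds, it also decides whether one state should be able to block all the others.

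Our results are asymptotic. Convergence may be slow, especially under Zipf's law, where $p$ is of order $1/\ln m$, and we draw no numerical conclusion for any existing council. The results concern a single weighted rule and do not cover double majorities. Corollary 2 leaves out the quotas $2/3,3/4,\dots$ themselves. Finally, we have not determined how much correlation within constituencies is needed to make the veto dispensable.
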